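# Completing the Symmetric Pair Matching Design: Exact Conditions for Consistency and an Efficient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-controlled designs remove time-invariant confounding, and symmetric pair matching (SPM) additionally removes shared time effects without modeling them. However, its estimator has only been shown to be consistent when all event rates are bounded away from zero and infinity. We give a necessary and sufficient condition for its consistency under arbitrary rates and pairings, and show that it can converge to a wrong value in a correctly specified model. We then complete the design with the comparisons it discards. Under complete follow-up, or a positivity condition on incomplete follow-up, the resulting closed-form estimator is consistent whenever the Fisher information diverges. If the information does not diverge, no estimator is consistent under all bounded changes of the individual and time effects. Finite-sample upper and lower error bounds match up to constants. Re-weighting the pairs gives an asymptotically normal estimator that attains the information bound under the same conditions, together with a standard error that needs no bootstrap.

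## 1 Introduction

Studies of drug and vaccine safety must deal with differences between individuals and with trends over time. The self-controlled case series (SCCS) method removes the former by comparing each person with themselves (Farrington 1995). The SPM design of Denz et al. (2026) removes both, by letting two exposed individuals serve as controls for one another.

The main theorem of Denz et al. states that SPM is consistent if the expected counts lie between two positive constants and the pairs do not overlap too heavily. This excludes outcomes that become rare, seasons with vanishing incidence and unbounded individual effects. Sparse outcomes matter in practice. In their simulations with 5000 individuals and no exposure effect, the estimate was infinite or missing in 601 and 830 of 1000 replications, depending on the scenario. The theorem also gives no limit distribution, and does not say whether another method could do better.

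In this article we strengthen that theorem in three steps.

1. We determine exactly when the SPM estimator converges, and to what, with no restriction on the rates (Theorem 1).
2. We give a completed estimator whose error exceeds $x\le1$ with probability at most $C\exp(-cIx^2)$, where $I$ is the Fisher information. A matching lower bound shows that $I\to\infty$ is the exact threshold for all estimators (Theorem 2).
3. We show that suitably weighted pairs attain the asymptotic variance $1/I$, however slowly $I$ diverges (Theorem 3).

We first introduce the setting and earlier work. We then describe the new estimators, compare them with the original one and discuss their limitations. Formal statements and proofs are in the appendices.

## 2 Background

### 2.1 Setting and Notation

Individual $i\in[n]=\{1,\dots,n\}$ is observed during a set $W_i\subseteq\mathcal T=[0,t_{max}]$. The union of their post-exposure risk periods is $R_i$, which may be empty. We condition on these sets. A *cell* is a point $z=(i,t)$. We write $\Omega=\{(i,t):t\in W_i\}$ for the observed cells and $a(i,t)=1\{t\in R_i\}$ for the exposure status.

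The events $z_1,\dots,z_N$ form a Poisson process $\eta$ with mean measure

$$\mu(\{i\}\times dt)=1_\Omega(i,t)\,e^{\theta a(i,t)}\,\alpha_i\,\Gamma(dt).\tag{1}$$

The individual effects $\alpha_i>0$ and the finite nonzero measure $\Gamma$ are unknown. This is the Poisson process model of Denz et al., with $\alpha_i=e^{\delta_i}$ and $\Gamma([t,t+\tau])=e^{\gamma_{t\tau}}$. Everything except $\theta$ may change with $n$. An undefined estimate always counts as an error.

### 2.2 Target Estimand

The target is the log rate ratio $\theta$. Its causal interpretation rests on the identifiability assumptions listed by Denz et al. The Fisher information for $\theta$, after allowing for the individual and time effects, is

$$I=\min_{u,v}\int\big(a(i,t)-u(i)-v(t)\big)^2\,d\mu.\tag{2}$$

It measures the variation in exposure that is explained by neither person nor time. It can be of much smaller order than the number of events.

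### 2.3 Existing Results

Suppose each individual is exposed once. Let $N_{ij}$ count the events of $i$ during $R_j$, with mean $\lambda_{ij}$. Let $E_n$ be a symmetric set of ordered pairs whose risk periods are disjoint and observed for both members. The SPM estimator is

$$\hat\theta_{\rm SPM}=\tfrac12\ln\frac YX,\qquad Y=\tfrac12\sum_{(i,j)\in E_n}N_{ii}N_{jj},\qquad X=\tfrac12\sum_{(i,j)\in E_n}N_{ij}N_{ji}.$$

Let $A_n\subseteq E_n^2$ consist of the couples of pairs that share exactly one individual. Denz et al. prove consistency when $0<c\le\lambda_{ij}\le C$ and

$$|E_n|\to\infty,\qquad |A_n|/|E_n|^2\to0.\tag{3}$$

Eliminating nuisance parameters by exchanging two observations is an established idea. It underlies the pairwise likelihood of Liang and Qin (2000) and the cross-product moments of Jochmans (2017). For permutation models with a fixed interaction function, the corresponding pseudo-likelihood estimator is root-$n$ consistent (Mukherjee 2016) and asymptotically normal (Mukherjee and Tagami 2023).

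Likelihood methods are also available. Farrington and Whitaker (2006) fit the SCCS model with an unspecified time effect. Without censoring, (1) is a semiparametric odds ratio model. For such models, Osius (2009) and Sei and Yano (2024) study likelihood inference, and Tchetgen Tchetgen et al. (2010) study locally efficient estimation. To our knowledge, none of these works gives an exact consistency threshold, or efficiency down to that threshold, when the effects and the exposure pattern vary freely with $n$.

The closest result to Theorem 1 is due to Bhattacharya et al. (2022). They characterize when a subgraph count under vertex sampling concentrates around its mean. We borrow their truncation of high degrees, but must also allow concentration around other values.

## 3 The Proposed Method

### 3.1 How it Works

We pair events rather than individuals. For $z=(i,t)$ and $z'=(j,t')$, exchanging the times gives the *swapped* pair $(z,z')^*=((i,t'),(j,t))$. A star on a set or a function of pairs denotes the same operation. The pair is *comparable* if all four cells are observed. In that case let

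$$\Delta(z,z')=a(i,t)+a(j,t')-a(i,t')-a(j,t),$$

and otherwise let $\Delta=0$. A comparable pair has $e^{\theta\Delta}$ times the intensity of its swap, since both involve the same individuals and times.

Let $Z_m$ be the number of unordered event pairs with $\Delta=m$. The count $Y$ uses only pairs with $\Delta=2$, and $X$ uses only pairs with $\Delta=-2$. The same is true of the partial pairs of Denz et al. Pairs with $\Delta=\pm1$ are discarded, although they may carry nearly all of the information.

Call a bounded symmetric function $g(z,z')$ a *weight* if it vanishes on non-comparable pairs and $g^*=-g$. With $\Delta^+=\max(\Delta,0)$, define

$$F_g(\vartheta)=\sum_{k<l}g(z_k,z_l)\,e^{-\vartheta\Delta^+(z_k,z_l)}.\tag{4}$$

Every weight satisfies $EF_g(\theta)=0$ (Appendix A). For $g=\Delta$, the equation $F_g=0$ is quadratic in $e^\vartheta$. Its solution is the *completed estimator*

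$$\tilde\theta=\ln\frac{Z_1+\sqrt{Z_1^2+8Z_2Q}}{2Q},\qquad Q=Z_{-1}+2Z_{-2}.\tag{5}$$

Dropping $Z_{\pm1}$ gives back the SPM form $\frac12\ln(Z_2/Z_{-2})$. The completed estimate is finite whenever the SPM estimate is.

### 3.2 Weighting the Pairs

Let $J$ be the set of individuals observed throughout $\mathcal T$, and let $W_0=\bigcap_iW_i$. Write $\chi$ for the indicator of $J\times W_0$. Split the events into two halves by independent fair coin flips. From each half, construct a weight as follows.

1. Compute the completed estimate $\check\theta$ and put $\hat p=1_\Omega e^{\check\theta a}$.
2. Give each event $z$ the mass $1/\hat p(z)$. The events with times in $W_0$ then define a measure $\hat A$ on individuals. The events of individuals in $J$ define a measure $\hat B$ on times.
3. Find $\hat s=a-\hat u(i)-\hat v(t)$ such that $\int\hat p\hat s\,d\hat B=0$ for all $i$ and $\int\hat p\hat s\,d\hat A=0$ for all $t$. This is a finite least squares problem on the supports of $\hat A$ and $\hat B$. The equations then determine the remaining values.
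4. Put $\hat r=\hat p\hat s$ and $\hat\psi(z,z')=\hat r(z)\chi(z')+\hat r(z')\chi(z)$. On comparable pairs, set

$$\hat g(z,z')=\frac{(\hat\psi-\hat\psi^*)(z,z')}{\hat p(z)\hat p(z')\,e^{-\check\theta\Delta^+(z,z')}}.\tag{6}$$

If a step is undefined, use $\hat g=0$. Evaluate (4) within each half using the weight from the other half, and call the sum $F$. The *weighted estimator* and the estimated information are

$$\hat\theta=\tilde\theta-\frac{F(\tilde\theta)}{F'(\tilde\theta)},\qquad \hat I=\sum_k\hat s(z_k)^2,\tag{7}$$

where each event is evaluated with the $\hat s$ of the other half. By Theorem 3, $\hat\theta\pm1.96\,\hat I^{-1/2}$ is an asymptotic 95% confidence interval. The estimating function has mean zero at $\theta$ for any value of the weight, so the adjustment for time remains design-based.

### 3.3 Required Assumptions

Theorem 1 needs only model (1). Theorems 2 and 3 also require, for some fixed $\kappa>0$,

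$$\sum_{i\in J}\alpha_i\ge\kappa\sum_{i=1}^n\alpha_i,\qquad \Gamma(W_0)\ge\kappa\,\Gamma(\mathcal T).\tag{8}$$

Under complete follow-up, which is the setting of the theorem of Denz et al., this holds automatically with $\kappa=1$. Otherwise it allows censoring, late entry and gaps. It cannot simply be omitted (Appendix C.3).

No bounds or smoothness are imposed on $\alpha$ or $\Gamma$, and exposure histories are arbitrary. The new estimators use more of the observation time than SPM, so model (1) must hold for all of the time included in the analysis.

## 4 Analytical Comparison

Consider two fully observed groups of $n/2$ individuals, with $\alpha_i=1$, $\Gamma(\mathcal T)=1$ and $\theta=0$. Each group has one common risk period. The two periods are disjoint and have $\Gamma$-masses $\gamma_1$ and $\gamma_2$.

With all valid pairs, SPM is half the log odds ratio of four independent Poisson counts. Its asymptotic variance is therefore $(1/\gamma_1+1/\gamma_2)/n$. Centering $a$ over groups and times gives $I=n\{\gamma_1+\gamma_2-(\gamma_1-\gamma_2)^2\}/4$. The table shows $n$ times the asymptotic variance.

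| $\gamma_1$ | $\gamma_2$ | SPM | Weighted estimator |
|---|---|---|---|
| 0.1 | 0.1 | 20 | 20.0 |
| 0.2 | 0.02 | 55 | 21.3 |
| 0.2 | 0.002 | 505 | 24.6 |
| 0.2 | $1/n$ | inconsistent | 25.0 |

When one group is exposed out of season, the efficiency loss of SPM can thus be arbitrarily large. In the last row, $Y=0$ with probability bounded away from zero, whereas both new estimators converge at rate $n^{-1/2}$.

## 5 Discussion

The consistency of SPM is governed by two truncated pair counts and by whether single events can dominate them. Some of its failures arise only because informative pairs are discarded. Under (8), adding these pairs gives consistency at the information threshold, and weighting them removes the remaining loss of efficiency.

Several limitations remain. The constants in Theorem 2 are not optimized. Theorem 3 is asymptotic, and we have not studied small-sample coverage by simulation. We do not determine the threshold for observation patterns that violate (8). Finally, as in the original design, time-dependent confounding and event-dependent exposure are not covered.

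## Appendix A: Derivation of the Estimating Equations

Let $\bar\alpha$ and $\bar\Gamma$ be $\alpha$ and $\Gamma$ scaled to probability measures. Put

$$\nu=\bar\alpha\otimes\bar\Gamma,\qquad M=\Gamma(\mathcal T)\sum_i\alpha_i,\qquad p=1_\Omega e^{\theta a},$$

so that $d\mu=Mp\,d\nu$. The product measure $\nu^2$ is invariant under swapping. On comparable pairs, so is

$$p(z)p(z')e^{-\theta\Delta^+}=\exp\big(\theta\min\{a(i,t)+a(j,t'),\ a(i,t')+a(j,t)\}\big).\tag{A.1}$$

We use the Mecke equation $E\int f(z,\eta)\,\eta(dz)=\int Ef(z,\eta+\delta_z)\,\mu(dz)$, where $\delta_z$ is a unit mass (Last and Penrose 2017, Chapter 4).

We also use the following expansion (Reitzner and Schulte 2013, Section 3). For bounded symmetric $h$, let $U_h=\sum_{k<l}h(z_k,z_l)$ and $h_1(z)=\int h(z,z')\,\mu(dz')$. Then

$$U_h=\tfrac12\int h\,d\mu^2+\int h_1\,d(\eta-\mu)+\mathrm{Rem},\qquad \operatorname{Var}U_h=\int h_1^2\,d\mu+\tfrac12\int h^2\,d\mu^2,\tag{A.2}$$

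where $\mathrm{Rem}$ has mean zero and variance $\frac12\int h^2d\mu^2$.

For a weight $g$, the product of $g$ and (A.1) changes sign under swapping. Its $\nu^2$-integral is therefore zero, and (A.2) gives

$$EF_g(\theta)=0.\tag{A.3}$$

## Appendix B: Consistency of the Original Estimator

### B.1 Motivation and Notation

Let $\mathcal S$ be any non-random symmetric set of cell pairs with $\Delta=2$. Let $Y$ and $X$ count the unordered event pairs in $\mathcal S$ and $\mathcal S^*$. Section 2.3 is the case

$$\mathcal S=\{((i,t),(j,t')):(i,j)\in E_n,\ t\in R_i,\ t'\in R_j\}.$$

Other choices cover partial pairs and repeated exposures, which the proof of Denz et al. does not treat.

Define the degree $d_Y(z)=\mu\{z':(z,z')\in\mathcal S\}$, and define $d_X$ from $\mathcal S^*$ in the same way. The first is supported on exposed cells and the second on unexposed cells. Put $d=d_Y+d_X$. Let $m_Y(b)$ and $m_X(b)$ be the means of $Y$ and $X$ after all events with $d(z)>b$ are deleted.

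### B.2 Consistency

**Theorem 1 (Exact condition for the SPM estimator).** *Let $\theta'\in\mathbb R$. Then $\hat\theta_{\rm SPM}\to\theta'$ in probability if and only if there are numbers $b_n\to\infty$ such that*

$$\mu(d>\epsilon b_n)\to0\ \text{ for every }\epsilon>0,\qquad \frac{m_X(b_n)}{b_n}\to1,\qquad \frac{m_Y(b_n)}{b_n}\to e^{2\theta'}.$$

*In particular, the estimator is consistent exactly when this holds with $\theta'=\theta$.*

*Proof.* The counts $Y$ and $X$ depend on disjoint sets of cells, so they are independent. Suppose that $\hat\theta_{\rm SPM}\to\theta'$. For some $\epsilon_n\to0$,

$$P\big(X>0,\ |Y/X-e^{2\theta'}|\le\epsilon_n\big)\ge1-\epsilon_n.$$

By independence, some value $b_n>0$ of $X$ satisfies $P(|Y/b_n-e^{2\theta'}|\le\epsilon_n)\ge1-\epsilon_n$. Hence $Y/b_n\to e^{2\theta'}$ and $X/b_n\to1$ in probability. Conversely, these two limits imply $\hat\theta_{\rm SPM}\to\theta'$.

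Let $U$ be either count, with its own degree $d$ and truncated mean $m=m(b)$, where $b=b_n>0$. It remains to show that, for $y>0$,

$$U/b\overset p\to y\iff b\to\infty,\quad \mu(d>\epsilon b)\to0\text{ for all }\epsilon>0,\quad m/b\to y.\tag{B.1}$$

*Step 1: given the first two conditions, $U/b\to y$ is equivalent to the third.* Let $U'$ be the truncated count. Then $P(U\ne U')\le\mu(d>b)\to0$. The degree function of $U'$ is at most $\min(d,b)$ and integrates to $2m$. Thus (A.2) gives

$$\operatorname{Var}U'\le m+2\epsilon bm+b^2\mu(d>\epsilon b).$$

Since $\epsilon$ is arbitrary, the variance is $o((m+b)^2)$. Therefore $(U+b)/(m+b)\to1$ in probability, which proves the equivalence.

*Step 2: $U/b\to y$ implies $b\to\infty$.* Otherwise $b$ converges along a subsequence. As $U$ is an integer and is positive with probability tending to one, $P(U=k)\to1$ along it for some integer $k\ge1$.

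Split $\eta$ by fair coin flips into two independent, identically distributed processes. When $U=k$, at most $2k$ events belong to counted pairs. Each half therefore contains at least $k$ counted pairs with probability at least $4^{-k}P(U=k)$. By independence, $P(U\ge2k)\ge16^{-k}P(U=k)^2$. This contradicts $P(U=k)\to1$.

*Step 3: $U/b\to y$ implies the degree condition.* Suppose that $\mathcal H=\{d>\epsilon b\}$ has $\mu(\mathcal H)\ge c>0$ along a subsequence. Draw a cell $\zeta$, independently of $\eta$, from $\mu$ restricted to $\mathcal H$ and normalized.

By the Mecke equation, the law of $\eta+\delta_\zeta$ has density $\eta(\mathcal H)/\mu(\mathcal H)$ with respect to the law of $\eta$. The second moment of this density is at most $1+1/c$. The Cauchy–Schwarz inequality then shows that $U(\eta+\delta_\zeta)/b\to y$ in probability as well.

However, given $\zeta$, the difference $U(\eta+\delta_\zeta)-U(\eta)$ is Poisson with mean $d(\zeta)>\epsilon b$. Since $b\to\infty$, it exceeds $\epsilon b/2$ with probability tending to one. This contradiction proves (B.1). ∎

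### B.3 Conditions for Consistency

In the setting of Section 2.3, let $D_i$ be the number of partners of individual $i$, and let $D=\max_iD_i$.

**Bounded rates.** If $c\le\lambda_{ij}\le C$, then $d\le CD$ and $EX\asymp|E_n|$. Also $EY=e^{2\theta}EX$. Taking $b_n=EX$ shows that $D/|E_n|\to0$ is sufficient for consistency.

It is also necessary. The exposed cells of an individual with $D$ partners have mass at least $c$ and degree at least $cD$. Theorem 1 thus forces $D=o(b_n)$, while $b_n\sim m_X(b_n)=O(|E_n|)$.

Finally, $|E_n|=\sum D_i$, $|A_n|=4\sum D_i(D_i-1)$ and $D^2\le\sum D_i^2\le D|E_n|$. Hence $D/|E_n|\to0$ is equivalent to (3). This recovers the theorem of Denz et al. and proves its converse.

**Rare outcomes.** Suppose that $\lambda_{ij}\asymp\lambda_n$ uniformly and $D=O(|E_n|/n)$. Then consistency holds if and only if $|E_n|\lambda_n^2\to\infty$. Indeed, $EX\asymp|E_n|\lambda_n^2$ must diverge. If it does, then $n\lambda_n\to\infty$ and $\sup d/EX=O(1/(n\lambda_n))\to0$, so $b_n=EX$ works.

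**A wrong limit.** Take four fully observed groups of equal size, each with a common risk period, and let the periods be disjoint. Let group $j$ have total individual effect $x_j$, and let its risk period have $\Gamma$-mass $x_j$, where

$$(x_1,x_2,x_3,x_4)=(k^3,k^{-1},k,k),\qquad k=n^{1/6}.$$

Use all pairs between groups 1 and 2, and all pairs between groups 3 and 4. Condition (3) holds and all rates are bounded above.

With probability tending to one, group 2 has no event in its own risk period. The other seven group-level counts in $X$ and $Y$ concentrate around their means. Hence $Y/k^4\to e^{2\theta}$ and $X/k^4\to2$, so that

$$\hat\theta_{\rm SPM}\overset p\to\theta-\tfrac12\ln2.$$

Groups 3 and 4 alone give $I\ge ck^2$. The completed estimator is therefore consistent in this example, by Theorem 2.

### B.4 Variance Estimation

Let $S_Y$ be the number of ordered couples of pairs counted by $Y$ that share at least one event, including identical pairs. Define $S_X$ likewise. Put $V=\operatorname{Var}Y+e^{4\theta}\operatorname{Var}X$ and $\bar d=1+\sup d$. The next result applies the standard cumulant method and parallels Proposition 2.4 of Bhattacharya et al. (2022).

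**Proposition.** *If $\bar d^2/V\to0$, then*

$$\frac{2(\hat\theta_{\rm SPM}-\theta)}{\sqrt{S_Y/Y^2+S_X/X^2}}\overset d\to N(0,1).$$

*Proof.* A joint cumulant of Poisson U-statistics is a sum of integrals of the product of their kernels. There is one integral for each identification of arguments of different kernels that connects all the kernels (Last et al. 2014, Section 3).

Here each integral is bounded by a multiple of the $\mu^k$-measure of the copies of a connected $k$-vertex graph with edges in $\mathcal S\cup\mathcal S^*$. For $k=2$, this is $O(V)$ by (A.2). For $k\ge3$, keep a spanning tree and integrate out leaves until three vertices remain. This gives the bound $\bar d^{k-3}\int d^2d\mu=O(\bar d^{k-3}V)$.

For the $j$th cumulant of $Y-e^{2\theta}X$ we have $k\le j+1$. If $j\ge3$, the cumulant is thus $O(\bar d^{j-2}V)=o(V^{j/2})$. Hence $(Y-e^{2\theta}X)/\sqrt V\to N(0,1)$.

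Next, $ES_Y=EY+\int d_Y^2\,d\mu=\operatorname{Var}Y$, and likewise for $S_X$. Their variances involve graphs with $k\le5$, so they are $O(\bar d^2V)=o(V^2)$. Thus $(S_Y+e^{4\theta}S_X)/V\to1$ in probability.

Finally, $V=O(\bar d\,EX)$ implies $\sqrt V=o(EX)$. Therefore $X/EX\to1$, $Y/EY\to1$ and

$$2(\hat\theta_{\rm SPM}-\theta)=(1+o_p(1))\,(Y-e^{2\theta}X)/EY.$$

The claim follows from Slutsky's lemma. ∎

## Appendix C: Consistency of the Completed Estimator

### C.1 Motivation and Notation

From now on we assume (8). The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$ and an upper bound for $|\theta|$. Unmarked norms are those of $L^2(\nu)$ or $L^2(\nu^2)$. We first need a stability property of additive least squares fits.

**Lemma 1.** *Let $A$ and $B$ be measures on $[n]$ and $\mathcal T$ with total masses at most $L$ and with $A(J),B(W_0)\ge1/L$. Let $L^{-1}1_\Omega\le w\le L1_\Omega$. For bounded $f$, put*

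$$f_1(i)=\int wf\,dB,\qquad f_2(t)=\int wf\,dA,\qquad \rho=\|f_1\|_{L^2(A)}+\|f_2\|_{L^2(B)}.$$

*There are unique bounded functions $\phi(i)$ and $\xi(t)$ with $\int_{W_0}\xi\,dB=0$ such that*

$$\int w(f-\phi-\xi)\,dB=0\ \text{ for all }i,\qquad\int w(f-\phi-\xi)\,dA=0\ \text{ for all }t.\tag{C.1}$$

*Everywhere, $|\phi|\le C_L(|f_1|+\rho)$ and $|\xi|\le C_L(|f_2|+\rho)$, where $C_L$ depends only on $L$.*

*Proof.* Consider square-integrable $\phi,\xi$ with $\int_{W_0}\xi\,dB=0$. The integral of $(\phi+\xi)^2$ over $[n]\times W_0$ is at least $\|\phi\|_{L^2(A)}^2/L$. Integrating $\xi^2\le2(\phi+\xi)^2+2\phi^2$ over $J\times\mathcal T$ then controls $\xi$. Both sets lie in $\Omega$, so

$$\|\phi\|_{L^2(A)}^2+\|\xi\|_{L^2(B)}^2\le C_L\iint w(\phi+\xi)^2\,dA\,dB.\tag{C.2}$$

The additive functions thus form a closed subspace of $L^2(w\,dA\,dB)$. The projection of $f$ onto it is characterized by (C.1) almost everywhere. These equations read

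$$\phi=\frac{f_1-\int w\xi\,dB}{\int w\,dB},\qquad \xi=\frac{f_2-\int w\phi\,dA}{\int w\,dA}.\tag{C.3}$$

The denominators are at least $L^{-2}$, so (C.3) extends the solution uniquely to all $i$ and $t$.

For the projection, the integral in (C.2) equals $\int\phi f_1\,dA+\int\xi f_2\,dB$. By the Cauchy–Schwarz inequality, the norms of $\phi$ and $\xi$ are therefore at most $C_L\rho$. Inserting this in (C.3) gives the pointwise bounds. ∎

Apply the lemma with $(A,B,w,f)=(\bar\alpha,\bar\Gamma,p,a)$. It gives minimizers $u,v$ of (2) with $|u|,|v|\le C$. Put

$$s=a-u-v,\qquad r=ps,\qquad \sigma^2=\int ps^2\,d\nu=I/M.$$

Then $|s|\le C$, $\mu(\Omega)\asymp M$, $I\le CM$ and

$$\int r\,d\bar\Gamma=0\ \text{ for all }i,\qquad\int r\,d\bar\alpha=0\ \text{ for all }t.\tag{C.4}$$

The next lemma shows that the pairs with $\Delta\ne0$ capture the full order of the information.

**Lemma 2.** *We have $\nu^2(\Delta\ne0)\asymp\|\Delta\|^2\asymp\sigma^2$.*

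*Proof.* The first relation holds because $|\Delta|\in\{0,1,2\}$. Replacing $a$ by $s$ does not change $\Delta$, so $\|\Delta\|\le4\|s1_\Omega\|\le C\sigma$.

Conversely, every $z\in\Omega$ is comparable with every $z'\in J\times W_0$. The $\nu$-average of $\Delta(z,z')$ over these $z'$ has the form $a(i,t)-u'(i)-v'(t)$. By (2) and Jensen's inequality, $\sigma^2\le e^{|\theta|}\kappa^{-2}\|\Delta\|^2$. ∎

### C.2 Consistency

An impossibility statement must exclude estimators that simply guess the true value. Given a sequence of models, call an estimator *stably consistent* if it is consistent for every fixed $\theta$, and remains so when $\alpha_i$ and $\Gamma(dt)$ are multiplied by any factors whose logarithms are bounded uniformly in $n,i,t$. The assumptions of Denz et al. are preserved by such changes, so their theorem yields this property.

**Theorem 2 (Consistency at the information threshold).** *Assume (1) and (8). For every $n$ and $0<x\le1$:*

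*(a) The completed estimator satisfies*

$$P(|\tilde\theta-\theta|\ge x)\le C\exp(-cIx^2).$$

*(b) There is a second model with effect $\theta+2x$, the same exposure and observation sets, and log individual and time effects changed by at most $Cx$, with the following property. Every estimator has, under one of the two models, an error of at least $x$ with probability at least $\frac14\exp(-CIx^2)$.*

*Consequently, the following are equivalent: (i) $I\to\infty$; (ii) $\tilde\theta$ is stably consistent; (iii) some estimator is stably consistent.*

*Proof.* (a) We may assume $I>0$. Let $q=\nu^2(\Delta\ne0)$ and $h_\vartheta=\Delta e^{-\vartheta\Delta^+}$. Given $N$, the events are independent with law $\pi=\mu/\mu(\Omega)$. The density of $\pi$ with respect to $\nu$ lies in $[c,C]$ on $\Omega$. Also, $\nu^2(\Delta>0)=q/2$ by swapping.

By (A.3), $\int h_\theta\,d\pi^2=0$. For $|\vartheta-\theta|\le1$, we have

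$$\partial_\vartheta h_\vartheta\le-c\,1\{\Delta>0\},\qquad |h_\vartheta|\le C\,1\{\Delta\ne0\}.$$

It follows that

$$\int h_{\theta+x}\,d\pi^2\le-cqx,\qquad\int h_{\theta-x}\,d\pi^2\ge cqx,\qquad\int h_{\theta\pm x}^2\,d\pi^2\le Cq.$$

We use Bernstein's inequality for U-statistics (Hoeffding 1963, Section 5). If $|h-Eh|\le b$, the average of $h$ over all pairs of $N$ independent, identically distributed observations exceeds its mean by at least $y$ with probability at most

$$\exp\Big(-\frac{\lfloor N/2\rfloor y^2}{2\operatorname{Var}h+2by/3}\Big).$$

Each of the events $\{F_\Delta(\theta+x)\ge0\}$ and $\{F_\Delta(\theta-x)\le0\}$ therefore has conditional probability at most $e^{-\ell\lfloor N/2\rfloor}$, where $\ell=cqx^2\le1$. This bound is trivially true for $N<2$. Since $N$ is Poisson,

$$Ee^{-\ell\lfloor N/2\rfloor}\le e^{\ell/2}\exp\{-\mu(\Omega)(1-e^{-\ell/2})\}\le2e^{-\mu(\Omega)\ell/4}.$$

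Lemma 2 gives $\mu(\Omega)q\asymp I$. Outside the two events, $F_\Delta$ is strictly decreasing and its root (5) lies in $(\theta-x,\theta+x)$. This proves (a).

(b) Use the individual effects $\alpha_ie^{-2xu(i)}$ and the time effect $e^{-2xv(t)}\Gamma(dt)$. The mean measure becomes $e^{2xs}\mu$. As $s$ is bounded, the Kullback–Leibler divergence between the two Poisson laws is

$$\mathrm{KL}(P\|P')=\int(e^{2xs}-1-2xs)\,d\mu\le CIx^2.$$

Every event $\mathcal E$ satisfies $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov 2009, Lemma 2.6). Taking $\mathcal E$ to be the event that the estimate is at least $\theta+x$ proves (b).

The changes allowed in the definition of stable consistency alter $I$ and $\kappa$ only by bounded factors. Hence (a) shows that (i) implies (ii), which implies (iii). If $I$ is bounded along a subsequence, then (b) with $x=1$ rules out (iii). ∎

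### C.3 The Follow-up Condition

Without (8), diverging information need not suffice. Take $k$ strata, each with two individuals who are observed only during two periods specific to that stratum. The first individual is exposed in the first period and the second in the second. Let $\lambda=k^{-2/3}$.

In one model, let $\theta=\ln(5/3)$, and let all individual effects and period masses equal $\sqrt{3\lambda/4}$. Then $I\asymp k\lambda\to\infty$. In another, let $\theta=0$, and in each stratum let both vectors of effects equal $\sqrt\lambda\,(1+\zeta/2,\,1-\zeta/2)$, with an independent random sign $\zeta$.

In both cases the mean counts are $5\lambda/4$ under exposure and $3\lambda/4$ otherwise. Within a stratum, the probabilities of the single-event outcomes thus agree up to $O(\lambda^2)$, and two or more events have probability $O(\lambda^2)$. The total variation distance between the two laws is $O(k\lambda^2)\to0$. A stably consistent estimator would be consistent uniformly over the signs and would distinguish these laws, which is impossible.

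### C.4 The Poisson Assumption

Suppose only that individuals are independent with mean measure (1), and that the process $\eta_i$ of each satisfies $\operatorname{Var}\int f\,d\eta_i\le\varphi\,E\int f^2d\eta_i$ for all bounded $f$ and a fixed $\varphi\ge1$.

The kernels of $X$, $Y$ and $F_\Delta$ vanish on pairs from the same individual. Their means are thus unchanged. Center each $\eta_i$ and expand the pair sum. The resulting linear and bilinear terms are uncorrelated. Applying the variance assumption once to each linear term and twice to each bilinear term bounds the total variance by $\varphi^2$ times the expression in (A.2).

The sufficiency part of Theorem 1 therefore remains true. Moreover, for $M\ge1$ and $0<x\le1$, the sums $F_\Delta(\theta\pm x)$ have means of size at least $cxM^2\sigma^2$ and variances $O(M^3\sigma^2)$. Chebyshev's inequality gives $\tilde\theta-\theta=O_p(I^{-1/2})$ whenever $I\to\infty$.

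## Appendix D: Efficiency and Variance Estimation

The sample splitting in Section 3.2 follows Schick (1986). Step 1 below adapts the strong convexity argument of Rigollet and Stromme (2022). Every error must be controlled relative to $\sigma$, which may tend to zero almost as fast as $M^{-1/2}$.

**Theorem 3 (Efficiency of the weighted estimator).** *Assume (1), (8) and $I\to\infty$. Then*

$$\sqrt I\,(\hat\theta-\theta)=\frac1{\sqrt I}\sum_ks(z_k)+o_p(1)\overset d\to N(0,1),\qquad \hat I/I\overset p\to1.$$

*The estimator is regular and efficient along the models with mean measures $e^{xs/\sqrt I}\mu$, $x\in\mathbb R$, whose exposure effects are $\theta+x/\sqrt I$. In particular, no regular estimator has a smaller asymptotic variance.*

*Proof.* The two halves are independent Poisson processes with mean measure $\mu/2$, and $M\ge cI\to\infty$. By Theorem 2, $\epsilon=|\check\theta-\theta|=o_p(1)$ in each half.

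*Step 1: $\|\hat s-s\|=o_p(\sigma)$.* Divide $\hat A$ and $\hat B$ by $M$, which leaves $\hat s$ unchanged. Let $A$ and $B$ be the same measures with $\theta$ in place of $\check\theta$. Then

$$EA=\tfrac12\bar\Gamma(W_0)\,\bar\alpha,\qquad EB=\tfrac12\bar\alpha(J)\,\bar\Gamma.$$

The masses they give to any non-random set have variance $O(1/M)$. With probability tending to one, Lemma 1 therefore applies to $(\hat A,\hat B,\hat p)$ with a fixed $L$.

Since $a-s$ is additive, $\hat s$ is also the residual obtained from $f=s$. For this choice and $\epsilon\le1$,

$$|f_1(i)|\le|G(i)|+C\epsilon H(i),\qquad G(i)=\int r(i,t)\,B(dt),\qquad H(i)=\int|r(i,t)|\,B(dt).$$

Let $\sigma_i^2=\int ps^2\,d\bar\Gamma$, so that $\int\sigma_i^2\,d\bar\alpha=\sigma^2$. By (C.4), $EG(i)=0$. The variance formula for Poisson sums gives

$$EG(i)^2\le C\sigma_i^2/M,\qquad EH(i)^2\le C\sigma_i^2.$$

Thus $E\int G^2d\bar\alpha\le C\sigma^2/M$ and $E\int H^2d\bar\alpha\le C\sigma^2$.

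The same bounds hold with the random measure $A$ in place of $\bar\alpha$. Indeed, adding an event $z=(i,t)$ changes $G(i)$ and $H(i)$ by at most $C|s(z)|/M$. The Mecke equation gives

$$E\int G^2\,dA\le\frac CM\int\Big(\frac{\sigma_i^2}M+\frac{s(z)^2}{M^2}\Big)\mu(dz)\le\frac{C\sigma^2}M,$$

and in the same way $E\int H^2dA\le C\sigma^2$.

As $\hat A\le e^\epsilon A$, the norm of $f_1$ is $o_p(\sigma)$ in both $L^2(\hat A)$ and $L^2(\bar\alpha)$. Exchanging the roles of individuals and times gives the same for $f_2$. The pointwise bounds of Lemma 1 now yield $\|\hat s-s\|=o_p(\sigma)$.

*Step 2: the limiting weight.* Let $\psi(z,z')=r(z)\chi(z')+r(z')\chi(z)$ and $K=\psi-\psi^*$. Every observed cell is comparable with every cell in $J\times W_0$. Hence $K$ vanishes on non-comparable pairs.

Define $g$ by (6) with $\psi,p,\theta$ in place of their estimates. By (A.1), both $g$ and $\hat g$ are weights. Since $\|r\|\le C\sigma$, Step 1 gives

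$$\|g\|\le C\sigma,\qquad\|\hat g-g\|\le C(\|\hat s-s\|+\epsilon\sigma)=o_p(\sigma),\tag{D.1}$$

where the second inequality holds with probability tending to one.

On integrating $K(z,z')$ over $z'$, three of its four terms vanish by (C.4). What remains is

$$\int K(z,z')\,\nu(dz')=\nu(J\times W_0)\,r(z).\tag{D.2}$$

Put $\beta=\frac12M\nu(J\times W_0)\asymp M$.

*Step 3: the estimating function.* Within one half, $F_g(\theta)$ has kernel $h=K/(p(z)p(z'))$ and mean zero. By (D.2), its linear kernel in (A.2), computed with $\mu/2$, is $h_1=\beta s$. The remainder has variance $O(M^2\sigma^2)=o(\beta^2I)$.

Conditionally on the other half, $F_{\hat g}(\theta)-F_g(\theta)=F_{\hat g-g}(\theta)$ has mean exactly zero by (A.3). By (A.2) and (D.1), its conditional variance is at most $CM^3\|\hat g-g\|^2=o_p(\beta^2I)$. Adding the two halves gives

$$F(\theta)=\beta\sum_ks(z_k)+o_p(\beta\sqrt I).\tag{D.3}$$

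*Step 4: the derivative.* Symmetry of $K$, the identity $K^*=-K$, (D.2) and (C.4) give

$$\int K\Delta^+\,d\nu^2=\tfrac12\int K\Delta\,d\nu^2=2\int K(z,z')a(z)\,d\nu^2=2\nu(J\times W_0)\,\sigma^2.$$

Within one half, $-F_g'(\theta)$ therefore has mean $\frac18M^2\int K\Delta^+d\nu^2=\beta I/2$. Its variance is $O(M^3\sigma^2)=o(\beta^2I^2)$.

Uniformly for $|\vartheta-\theta|\le1$,

$$|F_{\hat g}'(\vartheta)-F_g'(\theta)|\le C\sum_{k<l}|\Delta|\,|\hat g-g|+C|\vartheta-\theta|\sum_{k<l}|\Delta|\,|g|.$$

By the Cauchy–Schwarz inequality, Lemma 2 and (D.1), the two sums have conditional means $o_p(M^2\sigma^2)$ and $O(M^2\sigma^2)$. Since $M^2\sigma^2\asymp\beta I$, every random sequence $\vartheta_n\overset p\to\theta$ satisfies

$$F'(\vartheta_n)=-\beta I\,(1+o_p(1)).\tag{D.4}$$

*Step 5: the limit distribution.* By the mean value theorem, for some $\bar\vartheta$ between $\theta$ and $\tilde\theta$,

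$$\hat\theta-\theta=(\tilde\theta-\theta)\Big(1-\frac{F'(\bar\vartheta)}{F'(\tilde\theta)}\Big)-\frac{F(\theta)}{F'(\tilde\theta)}.$$

Theorem 2 gives $\tilde\theta-\theta=O_p(I^{-1/2})$. Together with (D.3) and (D.4), this proves the stated expansion.

We have $\int s\,d\mu=0$, $\int s^2d\mu=I$ and $\int|s|^3d\mu\le CI$. The characteristic function of $I^{-1/2}\sum_ks(z_k)$ is therefore

$$\exp\int\big(e^{\mathrm ixs/\sqrt I}-1\big)\,d\mu\longrightarrow e^{-x^2/2}.$$

The sum $\sum_ks(z_k)^2$ has mean $I$ and variance at most $CI$. In each half, $\sum_k(\hat s-s)(z_k)^2$ has conditional mean at most $CM\|\hat s-s\|^2=o_p(I)$. The triangle inequality gives $\hat I/I\to1$ in probability.

*Step 6: optimality.* As in Theorem 2(b), the measure $e^{xs/\sqrt I}\mu$ belongs to model (1) with effect $\theta+x/\sqrt I$. Its log likelihood ratio with respect to $\mu$ is

$$\frac x{\sqrt I}\sum_ks(z_k)-\int\big(e^{xs/\sqrt I}-1\big)\,d\mu=\frac x{\sqrt I}\sum_ks(z_k)-\frac{x^2}2+o(1).$$

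These models are thus locally asymptotically normal with unit information. By Le Cam's third lemma, $\sqrt I\,(\hat\theta-\theta-x/\sqrt I)$ converges to $N(0,1)$ under each of them, so $\hat\theta$ is regular. By the convolution theorem (Hájek 1970), if the correspondingly standardized error of any estimator has a limit that does not depend on $x$, this limit is $N(0,1)$ convolved with another distribution. Its variance is therefore at least one. ∎
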